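\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{On bounding inverses of confluent Vandermonde matrices by Pascal's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short inductive proof of Batenkov's bound for the rows of the
inverse of a confluent Vandermonde matrix with $\delta$-separated nodes in
the closed unit disk. The inequality in its original form is obtained for
all $\delta\leq1$. For $\delta>1$ that form is false in general, and the
same proof gives the corrected one.
\end{abstract}
\maketitle

\section{Introduction and main result}

Consider distinct nodes $x_1,\dots,x_n\in\mathbb{C}$ with positive integer
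multiplicities $\ell_1,\dots,\ell_n$, and write $N=\ell_1+\dots+\ell_n$.

\begin{defn}
The \emph{confluent Vandermonde matrix} $V$ has rows indexed by
$t=0,\dots,N-1$, columns indexed by the pairs $(i,r)$, $0\leq r<\ell_i$, in
lexicographic order, and entries
\[
V_{t,(i,r)}=\frac{d^r}{dx^r}\,x^t\,\Big|_{x=x_i}.
\]
We write $u_{j,k}$ for the row of $V^{-1}$ with index $(j,k)$, that is, row
number $\ell_1+\dots+\ell_{j-1}+k+1$.
\end{defn}

Estimates for $V^{-1}$ with multiplicities at most two are due to Gautschi
\cite{G62,G63}. Arbitrary multiplicities were treated by Batenkov
\cite[Theorem 1]{B12}, who later gave a revised bound
\cite[Theorem 4.1]{B18}. Both of his proofs start from the explicit formula
for $V^{-1}$ \cite{Sch72,Spi60}. They estimate the higher derivatives of
$\prod_{i\neq j}(x-x_i)^{-\ell_i}$ by induction and the Leibniz rule, and
then bound the resulting sum. We dispense with these three steps and prove
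the following.

\begin{thm}\label{thm:main}
Let $|x_i|\leq1$ for all $i$. Fix $j$ and $0\leq k<\ell_j$, and put
$m=\ell_j-1-k$. If $0<\delta\leq2$ and $|x_i-x_j|\geq\delta$ for all
$i\neq j$, then
\begin{align}
\|u_{j,k}\|_1
&\leq\frac{2^k}{k!}\binom{N-1-k}{m}\left(\frac2\delta\right)^{N-1-k}
\label{eq:pascal}\\
&\leq\frac{2^k}{k!}\left(\frac2\delta\right)^{N-\ell_j}
\left(1+\frac{2N}{\delta}\right)^{m}.\label{eq:revised}
\end{align}
In particular, if $\delta\leq1$, or more generally if
$\delta^{\ell_j}\leq4$, then
\begin{equation}\label{eq:original}
\|u_{j,k}\|_1\leq\left(\frac2\delta\right)^{N}\frac{2}{k!}
\left(\frac12+\frac N\delta\right)^{\ell_j-1-k}.
\end{equation}
\end{thm}

Here \eqref{eq:original} is the bound of \cite{B12}, and \eqref{eq:revised}
is that of \cite{B18}. Nothing is lost by assuming $\delta\leq2$. This is
automatic if $n\geq2$. If $n=1$, then \eqref{eq:pascal} with $\delta=2$
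gives $\|u_{1,k}\|_1\leq2^k/k!$, which implies \eqref{eq:revised} for every
$\delta>0$.

By contrast, \eqref{eq:original} does need a restriction on $\delta$. None
is stated in \cite{B12}, but the proof there tacitly uses $\delta\leq1$,
and \emph{for each $\delta>1$ there are configurations for which
\eqref{eq:original} fails} (see the remark after the proof). Thus
Theorem~\ref{thm:main} gives the theorem of \cite{B12} for every $\delta$
for which it is true.

The proof (Section~\ref{sec:proof}) rests on one observation
(Section~\ref{sec:lemma}, Lemma~\ref{lem:main}): the recurrence of Aitken
and Neville for interpolating polynomials \cite{Ait32,Nev34} turns into
Pascal's rule when norms are taken. The recurrence itself is classical. For
two nodes it also appears in the inductive proof of the Chaundy--Bullard
identity, see \cite[Section 3]{KS08}. The treatment of linear factors in
\eqref{eq:linear} below is Gautschi's \cite{G62}. No outside result is used
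in the proof.

\section{Interpolation lemma}\label{sec:lemma}

\begin{defn}
For a polynomial $f=\sum_t c_tx^t$ put $\|f\|=\sum_t|c_t|$.
\end{defn}

By the triangle inequality,
\begin{equation}\label{eq:linear}
\|(x-z)f\|\leq\|xf\|+|z|\,\|f\|\leq2\|f\|\qquad\text{for }|z|\leq1.
\end{equation}

\begin{lem}\label{lem:main}
Let $0<\delta\leq2$ and $s,m\geq0$. Let $a,z_1,\dots,z_s$ lie in the closed
unit disk, with $|z_i-a|\geq\delta$ for all $i$; the $z_i$ may repeat. Then
there is a polynomial $q_{s,m}$ of degree at most $s+m$ such that
\begin{enumerate}
\item[(a)] $(x-z_1)\cdots(x-z_s)$ divides $q_{s,m}$;
\item[(b)] $(x-a)^{m+1}$ divides $q_{s,m}-1$;
\item[(c)] $\|q_{s,m}\|\leq\binom{s+m}{m}(2/\delta)^{s+m}$.
\end{enumerate}
\end{lem}

\begin{proof}
Start from $q_{0,m}=1$ for $m\geq0$ and $q_{s,-1}=0$ for $s\geq1$. These
have all the required properties, since $2/\delta\geq1$ and
$\binom{s-1}{-1}=0$. For $s\geq1$ and $m\geq0$ define
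\begin{equation}\label{eq:rec}
q_{s,m}=\frac{x-z_s}{a-z_s}\,q_{s-1,m}+\frac{x-a}{z_s-a}\,q_{s,m-1},
\end{equation}
and use induction on $s+m$. Each of the two terms has degree at most $s+m$
and is divisible by $(x-z_1)\cdots(x-z_s)$, which gives (a). The two
fractions add up to $1$, so
\[
q_{s,m}-1=\frac{x-z_s}{a-z_s}\,(q_{s-1,m}-1)
+\frac{x-a}{z_s-a}\,(q_{s,m-1}-1).
\]
Each term here is divisible by $(x-a)^{m+1}$, which gives (b). Finally, by
\eqref{eq:linear} and \eqref{eq:rec},
\[
\|q_{s,m}\|\leq\frac2\delta\bigl(\|q_{s-1,m}\|+\|q_{s,m-1}\|\bigr)
\leq\left[\binom{s+m-1}{m}+\binom{s+m-1}{m-1}\right]
\left(\frac2\delta\right)^{s+m},
\]
and Pascal's rule gives (c).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Apply Lemma~\ref{lem:main} with $a=x_j$, taking for $z_1,\dots,z_s$ the
other nodes listed with their multiplicities. Then $s=N-\ell_j$ and
$s+m=N-1-k$, so the polynomial
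\[
p=\frac{(x-x_j)^k}{k!}\,q_{s,m}
\]
has degree less than $N$. Let $c=(c_0,\dots,c_{N-1})$ be its row of
coefficients. By the definition of $V$, the entry of $cV$ with index $(i,r)$
is $p^{(r)}(x_i)$. By (a), $p$ is divisible by $(x-x_i)^{\ell_i}$ for
$i\neq j$. By (b), $p-(x-x_j)^k/k!$ is divisible by $(x-x_j)^{\ell_j}$.
Hence $cV$ is the unit row with index $(j,k)$. Every unit row arises in this
way (take $\delta$ small enough), so $V$ is invertible and $c=u_{j,k}$. Now
\eqref{eq:linear} gives
\[
\|u_{j,k}\|_1=\|p\|\leq\frac{2^k}{k!}\,\|q_{s,m}\|,
\]
and (c) yields \eqref{eq:pascal}.

Since $\binom{N-1-k}{m}\leq N^m$ and $N-1-k=(N-\ell_j)+m$, we obtain
\eqref{eq:revised}. Since $k+m=\ell_j-1$, the right-hand side of
\eqref{eq:revised} is exactly $\delta^{\ell_j}/4$ times that of
\eqref{eq:original}, and the last assertion follows. \qed

\begin{rem}
We check that \eqref{eq:original} can fail for each $\delta>1$. With the
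single node $x_1=1$ and $k=N-1$, the row $u_{1,k}$ lists the coefficients of
$(x-1)^k/k!$. Its norm is $2^k/k!$, so \eqref{eq:original} fails as soon as
$\delta^N>4$.

The failure also occurs when $\delta\in(1,2]$ is an actual distance between
nodes. Take $x_1=1$, $x_2=1-\delta$ and $(\ell_1,\ell_2)=(k+1,1)$. Then
$u_{1,k}$ lists the coefficients of
\[
p=\frac{(x-1)^k(x-1+\delta)}{k!\,\delta},
\]
while the right-hand side of \eqref{eq:original} is
$R=\frac{2}{k!}(2/\delta)^{k+2}$. If $1<\delta<2$, then
\[
\frac{\|p\|}{R}\geq\frac{|p(-1)|}{R}=\frac{(2-\delta)\,\delta^{k+1}}{8}
\longrightarrow\infty\qquad(k\to\infty).
\]
If $\delta=2$ and $k=3$, then $p=(x^4-2x^3+2x-1)/12$, and
$\|p\|=\frac12>\frac13=R$.
\end{rem}

\end{document}
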